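# NOWHERE DIFFERENTIABLE PERFORMANCE MEASURES IN MARKOVIAN QUEUEING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient methods for optimizing a queueing system by simulation presuppose that its steady-state performance is smooth in the decision parameter. We show that this can fail at every point of an interval. We construct an open network with Poisson arrivals, exponential service times, Markovian routing, infinite buffers and static preemptive priorities, in which the parameter is the mean service time of one class. The network is stable throughout the interval, and its mean sojourn time is finite, continuous and nowhere differentiable there. More generally, for each $\beta>0$, the remaining rates and routing probabilities can be tuned so that the Hölder exponent of the mean sojourn time equals $\beta$ at every point of the interval. The regenerative cycles have polynomial tails, with essentially as many moments as this roughness permits. We conclude with consequences for optimization and for finite-difference estimators.

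## 1. INTRODUCTION

Methods for estimating gradients by simulation differ in what they ask of the sample paths, but they all need the expected performance to be smooth in the decision parameter. GLYNN (1989) treats this smoothness as a feature of practical models and builds a theory of convergence rates on it. The same paper identifies networks with several customer classes as a setting in which perturbation analysis can converge to the wrong value (see HEIDELBERGER et al. (1988)). That failure is usually viewed as a defect of the estimator, to be repaired by conditioning or by likelihood ratios. We show that in such networks there may be no derivative to estimate, even when all input distributions are exponential.

By a *priority network* we mean an open network of finitely many single-server stations, with one Poisson input of rate 1, Markovian routing and infinite buffers. Each class is served at one station and has exponential service times with a finite positive mean. Each station serves its classes according to a fixed preemptive priority order. The vector $Q(t)$ of queue lengths is a Markov chain, which we consider on the states reachable from the empty state. Let $\tau$ be the time taken to leave the empty state and return to it.

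Suppose that the mean service time of one class is proportional to $\theta$, and that nothing else depends on $\theta$. The objective function is the stationary mean population

$$\alpha(\theta)=E_\theta|Q(\infty)|. \tag{1.1}$$

By Little's law, this is also the mean sojourn time.

Section 2 states the main theorem. Sections 3 and 4 describe the two parts of the network. The first emits occasional large batches of customers, and the second uses each batch to iterate the tent map. Section 5 determines the smoothness of the resulting objective function, and Section 6 draws the consequences for simulation. Proofs appear in the Appendix.

## 2. NETWORKS WITH A PRESCRIBED DEGREE OF SMOOTHNESS

For non-integer $s>0$, write $\alpha\in C^s$ if $\alpha$ has $\lfloor s\rfloor$ derivatives, the last of which is locally Hölder of order $s-\lfloor s\rfloor$.

(2.1) **THEOREM.** Let $\beta>0$ and $2<\kappa<2+\beta/2$. There is a priority network with 18 stations and 30 classes such that:

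a) it is positive recurrent for every $\theta\in(1,2)$, with $\sup_\theta E_\theta\tau^\kappa<\infty$ and $\alpha(\theta)<\infty$;

b) $\alpha\in C^s$ on $(1,2)$ for every $s<\beta$;

c) if $s>\beta$, there is no $\theta_0\in(1,2)$ and no polynomial $\Pi$ for which $\alpha(\theta_0+h)=\Pi(h)+O(|h|^s)$ as $h\to0$.

For $\beta<1$, the mean sojourn time is therefore continuous and nowhere differentiable. For large $\beta$, the cycles have as many moments as we wish, and yet $\alpha$ is infinitely differentiable at no point. The stations, priorities and possible routes are the same for all $\beta$.

The moment in a) cannot be raised beyond $2+\beta/2$, because of the following routine likelihood ratio estimate.

(2.2) **PROPOSITION.** In any priority network, if $\kappa>2$ and $E_\theta\tau^\kappa$ is locally bounded in $\theta$, then $\alpha\in C^s$ for every $s<2(\kappa-2)$.

Earlier work on the smoothness of stationary expectations mainly supplies sufficient conditions. MALYSHEV and MENSHIKOV (1979) obtain analyticity from Lyapunov functions, and GLYNN and L'ECUYER (1995) obtain differentiability under geometric ergodicity. RHEE and GLYNN (2023) dispense with geometric ergodicity and illustrate the sharpness of their criteria on a single queue with heavy-tailed service times. The exchange of half a moment for one derivative also occurs for Bernoulli factories; see HOLTZ, NAZAROV and PERES (2011). We know of no earlier priority network whose steady-state performance is nowhere differentiable, or has finite smoothness at every point of an interval.

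## 3. THE SOURCE

The first part of the network has five stations, I to V, and does not depend on $\theta$. Put $b=1/100$. The parameters $\eta$ and $\varepsilon$ are small, and $M$ is large. Outside arrivals join class 1.

| Class | Station, priority | Mean service time | Next class |
|---|---|---|---|
| 1 | I, low | $\varepsilon/(3M)$ | 2 |
| 2 | II, high | $1-\eta$ | 3 |
| 3 | II, low | $1/M$ | see below |
| 4 | I, high | $3\eta/20$ | exit |
| 5 | I, middle | $2b/(3\varepsilon)$ | exit |
| 6 | IV, low | $1/M$ | 7 |
| 7 | III, high | $b/(1/3-2\varepsilon)$ | exit |
| 8 | III, low | $1/M$ | 9 |
| 9 | IV, high | $b/\varepsilon$ | 5 |
| 10 | V | $b/\varepsilon$ | 5 |

A service completion in class 3 is called a *release*. The released customer goes to class 4, 6, 8 or 10 with respective probabilities $1/3$, $1/3-2\varepsilon$, $\varepsilon$, $\varepsilon$. With the remaining probability $1/3$, it goes to the *ring* of Section 4, from which it never returns.

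Customers collect in class 3 during a busy period of class 2 and are then released as a batch. The batch starts a race between classes 7 and 9, each of which blocks the other's input. Usually class 7 wins, and the next batch is smaller. With probability of order $\varepsilon$, class 9 wins. Classes 9 and 10 then feed class 5 simultaneously, which blocks class 1 and makes the next batch larger by a factor of order $1/\eta$.

The mutual blocking is that of LU and KUMAR (1991) and RYBKO and STOLYAR (1992). Random multiplication as a source of power laws goes back to KESTEN (1973). GAMARNIK and MEYN (2010) obtain heavy tails by randomizing between a stable and an unstable policy, and races of our kind occur in GHADERI, BORST and WHITING (2014).

An *episode* begins at each release that finds class 4 empty, and lasts until the next such release. Its *size* is the number of its releases that go to the ring. While class 4 is nonempty, nobody enters class 2. Hence the releases of an episode are consecutive points of a Poisson process of rate $M$. Let $q_n$ be the long-run rate of episodes of size $n$, and put

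$$\kappa^*=\sup\Big\{\kappa:\sum_n n^\kappa q_n<\infty\Big\}.$$

This number depends on the source alone.

(3.1) **THEOREM.** Let $\zeta>0$ and $\kappa_0-\zeta>2$. If $\eta$ is small enough, $\varepsilon=\eta^{\kappa_0}$ and $M\ge M_0(\eta)$, then:

a) $|\kappa^*-\kappa_0|\le\zeta$;

b) the whole network satisfies $\sup_\theta E_\theta\tau^{\kappa_0-\zeta}<\infty$, provided that a customer's total service requirement in the ring has mean at most $\eta/20$ and an exponential moment, uniformly in $\theta$.

## 4. THE RING

### 4.1 Construction

Within the ring, we measure time in units of $12/M$, so that an episode delivers customers at rate 4. Fix a small $\gamma>0$ and put

$$p=2^{-\gamma/2},\qquad \rho=1-\frac1{2p},\qquad f=\frac{1-p}{7+3\rho},\qquad p_1=p+2f.$$

We assume $p\ge0.99$. A last parameter $\sigma$ satisfies $\sigma^2\ge1/f$.

The ring has stations $D$, $A_i$ and $B_i$, with $i$ taken modulo 3. Each has a high-priority class, its *timer*, and a low-priority class, its *hold*. Customers leave the network after service in a timer. Holds have service rate 4, and the timers of $A_i$ and $B_i$ have service rate $f$. The timer of $D$ has mean service time $\theta\sigma^2$. This is the only place where $\theta$ enters.

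Each $A_i$ and $B_i$ also has a *feeder*, a separate single-class station whose output joins its timer. The feeders of $A_i$ and $B_i$ have service rates $\rho f$ and $f/2$. The remaining routing is as follows.

| From | To (probability) |
|---|---|
| hold of $B_{i-1}$ | timer of $B_i$ ($3f/2$); timer of $A_{i+1}$ ($7f/2$); feeder of $A_i$ ($3\rho f$); hold of $A_i$ ($p_1$) |
| hold of $A_i$ | timer of $B_i$ ($f/(2p_1)$); feeder of $B_i$ ($3f/(2p_1)$); hold of $B_i$ ($p/p_1$) |
| hold of $D$ | as for the hold of $A_0$ |
| source | timer of $B_0$ ($3f/2$); timer of $A_1$ ($7f/2$); hold of $D$ ($p_1$); timer of $D$ ($\sigma^{-2}$); immediate exit otherwise |

### 4.2 The Passage of a Batch

We first ignore random fluctuations. Suppose that a batch of $m_j=p^jn$ customers leaves $B_{j-1}$ at time $t_j$. It places work $3m_j/2$ in the timer of $B_j$ and work $7m_j/2$ in the timer of $A_{j+1}$. Most of the batch then waits in the hold of $A_j$, until the timer there empties at a time

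$$u_j=t_j+(1+z_j)m_j,\qquad 0\le z_j\le1.$$

On leaving $A_j$, the batch adds work $m_j/2$ to the timer of $B_j$. It also starts a feeder that supplies this timer with work at rate $1/2$. The timer thus empties at $t_{j+1}=u_j+2[(1/2-z_j)^++1/2]m_j$, that is,

$$t_{j+1}-t_j=\big(5/2+|z_j-1/2|\big)m_j. \tag{4.1}$$

The timer of $A_{j+1}$ now contains work $(1-|z_j-1/2|)m_j$. Its feeder starts, so this work drains at rate $1-\rho=1/(2p)$. Therefore

$$z_{j+1}=T(z_j),\qquad T(z)=1-2|z-1/2|. \tag{4.2}$$

In the first stage, $D$ takes the place of $A_0$. Thus $z_0=Z-1$, where $nZ$ is the total work that the $n$ arriving customers bring to the timer of $D$. Note that $EZ=\theta$.

GAMARNIK and KATZ (2009) also build a computing device from priority stations, using deterministic times, finite buffers and zero service times. Chaos in switched fluid systems appears in CHASE, SERRANO and RAMADGE (1993). The coding of a number by the timing of a pulse is borrowed from MAASS (1997).

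To account for waiting, set $t_j=0$, $m_j=1$ and $z_j=z$, and let $e=5/2+|z-1/2|$. The timer of $B_j$ is fully used on $[0,3/2]\cup[1+z,e]$, and has utilization $1/2$ on $[e,4+z]$. The timer of $A_{j+1}$ is fully used until $e+p(1+T(z))$, and then has utilization $\rho$ until $e+3p$.

Let $\varphi_1(z)$ be the integral of $t$ against the sum of these two utilizations. It is continuous and is quadratic on each side of $1/2$, with coefficients bounded by an absolute constant. With $c_0=1-3\rho f$, put

$$\varphi(z)=c_0p\big(3-T(z)/2\big)+f\varphi_1(z),$$

$$G(x)=\sum_{j\ge0}2^{-\gamma j}\varphi\big(\operatorname{dist}(2^j(x-1),2\mathbb Z)\big). \tag{4.3}$$

For $x\in[1,2]$, the argument of $\varphi$ is the iterate $T^j(x-1)$. The function $G$ is a series of Weierstrass type (see HARDY (1916)). It is bounded and Hölder of order $\gamma$.

(4.4) **THEOREM.** There are constants $H$ and $C$, depending only on $\gamma$ and locally bounded in $\gamma$, with the following property. Suppose that the ring starts with at most $\lceil n^{1/4}\rceil$ customers and is sent exactly $n$ more, the $k$'th no later than $k/2+n^{1/4}$. Let $Y$ be the integral of its population up to any fixed time beyond $Hn$. Let $\Sigma$ be the sum of the arrival times of the new customers who do not exit immediately. Then

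$$U=\frac{Y+\Sigma}{n^2}-G(Z)-\frac{Z}{2\sigma^2}$$

satisfies $\|U\|_2\le Cn^{-\gamma/2}$ for $\theta$ in any compact subset of $(1,2)$ and $n\ge n_0$. Only $n_0$ depends on $\sigma$ and on the compact set.

## 5. THE OBJECTIVE FUNCTION

A batch of size $n$ measures $\theta$ with an error of order $\sigma n^{-1/2}$, and so contributes a smoothed copy of $G$ to $\alpha$. We must show that the contributions of different sizes do not cancel. We arrange this by taking $\sigma$ large, so that this one error dominates all the others.

(5.1) **LEMMA.** Let $U$ be a function of $m$ independent exponential variables with mean $\theta\sigma^2$, and of other independent variables whose law is free of $\theta$. Suppose that $\|U\|_q$ is locally bounded for some $q>1$. Then $E_\theta U$ is infinitely differentiable on $(1,2)$, and

$$\Big|\frac{d^k}{d\theta^k}E_\theta U\Big|\le C_{k,q}(1+m)^{k/2}\|U\|_q .$$

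The same holds locally for variables with a fixed finite support whose probabilities are positive and analytic in $\theta$.

Call an episode of size $n$ *regular* if it lasts longer than $Hn$ and, for each $k\le n$, its $k$'th ring customer arrives by time $k/2+n^{1/4}$. Let $w_n$ be $n^2$ times the rate of regular episodes of size $n$. For an episode of size $n$, write $Z=\theta\Xi_n$. Then $\Xi_n$ is an average of $n$ i.i.d. variables with mean 1 and variance $2\sigma^2-1$.

(5.2) **THEOREM.** Assume the conditions of Theorem 3.1 and $M\ge160H/\eta$. Then $\sum n^rw_n$ converges for $r<\kappa^*-2$ and diverges for $r>\kappa^*-2$. On each compact subinterval of $(1,2)$,

$$\alpha=\alpha_0+\sum_{n\ge n_0}w_n(g_n+e_n),\qquad g_n(\theta)=EG(\theta\Xi_n), \tag{5.3}$$

where $\alpha_0$ is infinitely differentiable. With $N=n/\sigma^2$,

$$\begin{aligned}
|g_n-G|&\le C_0N^{-\gamma/2},\\
|g_n^{(k)}|&\le C_kN^{(k-\gamma)/2}&&(k\ge1),\\
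|e_n^{(k)}|&\le C_k\sigma^{-\gamma}N^{(k-\gamma)/2}&&(k\ge0).
\end{aligned}\tag{5.4}$$

The constants $C_k$ depend only on $k$ and $\gamma$.

We measure roughness by testing against a wave packet. For $0<\omega\le1/8$, choose a Schwartz function $\psi_0$ whose transform $\hat\psi_0(t)=\int e^{itv}\psi_0(v)\,dv$ is supported in $[-2\pi\omega,2\pi\omega]$, with $0\le\hat\psi_0\le\hat\psi_0(0)=1$. Put $\psi(v)=e^{-2\pi iv}\psi_0(v)$. All moments of $\psi$ vanish. For a fixed small $d>0$, define

$$\Lambda_\delta F(\theta_0)=e^{-2\pi i\theta_0/\delta}\int_{|\delta v|\le d}F(\theta_0+\delta v)\psi(v)\,dv .$$

(5.5) **THEOREM.** Assume the conditions of Theorem 5.2, with $\gamma$ below a sufficiently small absolute constant. Put $\beta=\gamma+2(\kappa^*-2)$. If $\omega$ is small enough and $\sigma$ is then large enough, the following holds. For every $s>\beta$, there is a sequence $\delta\downarrow0$ along which eventually

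$$|\Lambda_\delta\alpha(\theta_0)|\ge\delta^s,$$

uniformly for $\theta_0$ in any compact subset of $(1+d,2-d)$.

Since $\kappa^*$ does not depend on the ring, we can adjust $\gamma$ to reach a prescribed $\beta$ exactly. This yields Theorem 2.1.

## 6. CONSEQUENCES FOR SIMULATION

If $\beta<1$, the objective function of Theorem 2.1 has no finite derivative anywhere in $(1,2)$. A monotone function is differentiable almost everywhere, so $\alpha$ is monotone on no subinterval. Being continuous, it has a dense set of local minimizers. In particular, no estimator can converge to $\alpha'(\theta)$, and the first-order condition underlying stochastic approximation has no meaning.

If $k<\beta<k+1$, then $\alpha$ has $k$ continuous derivatives and has a $(k+1)$'st derivative nowhere. This limits what high-order differences can achieve. Consider

$$\hat\alpha'_n(\theta)=\frac1{nh_n}\sum_{i=1}^n\sum_l a_lX_i(\theta+lh_n),\qquad h_n\to0,$$

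where the $a_l$ are finitely many fixed constants, not all zero. The $X_i(\cdot)$ are independent exact draws of the stationary population at the indicated parameter values.

(6.1) **THEOREM.** Consider the network constructed for Theorem 2.1, with $\beta>1$. For every such estimator, every nondegenerate compact interval $I\subset(1,2)$ and every $\epsilon>0$,

$$\int_IE\big(\hat\alpha'_n(\theta)-\alpha'(\theta)\big)^2d\theta\ge n^{-(\beta-1)/\beta-\epsilon}$$

for infinitely many $n$.

Section 2.4 of GLYNN (1989) obtains rates arbitrarily close to $n^{-1/2}$ when $\alpha$ is infinitely differentiable. Theorem 6.1 shows that Markovian dynamics and any given number of finite cycle moments do not suffice. For $\beta=3$, no formula of this type improves on the exponent $1/3$ associated with central differences.

Our networks have widely separated service rates, and the constants of the ring are tuned exactly. We have not shown that the roughness survives a perturbation of all the parameters, or that it occurs under first-in-first-out service.

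## APPENDIX

**Proof of Theorem 3.1.** The *annex* consists of classes 4 to 10 and the ring. Whenever it is nonempty, one of its classes is in service. A release brings it work with mean at most $1/20$.

Call a state *quiet* if the annex is empty, and *pure* if also $Q_1=Q_2=0$. Put $L=Q_3+(Q_1+Q_2)/\eta$. Terms $o(\cdot)$ refer to convergence in probability as the initial value of $L$ grows, uniformly in the initial state and in $\theta$.

*Step 1: reaching a pure state.* Start from a quiet state with $L=\ell$. Let $S_1$ be the first time at which either a release occurs or $Q_1=Q_2=0$. Until $S_1$, classes 1 and 2 form an ordinary tandem queue with rates $\mu_1=3M/\varepsilon$ and $\mu_2=1/(1-\eta)$.

We bound the expected idle time of class 2 before this tandem empties. During a busy period of class 1, class 2 is an M/M/1 queue with arrival rate $\mu_1$. If it starts with $k$ customers, its expected idle time is at most $(\mu_2/\mu_1)^k/(\mu_1-\mu_2)$. Apart from one in progress at time 0, each such busy period starts when an arrival finds the tandem in a state $(0,k)$ with $k\ge1$. From that state the tandem empties before the next arrival with probability at least $2^{-k}$. So the expected number of visits to it is at most $2^k$. Summing over $k$ bounds the expected idle time by $3/\mu_1$.

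Releases occur at rate at most $M$, and only when class 2 is idle. Hence the state at $S_1$ is pure with probability at least $1-\varepsilon$. In that case, work conservation gives

$$S_1=(1-\eta)\big(Q_1(0)+Q_2(0)+S_1\big)+o(\ell),$$

and therefore $Q_3(S_1)=\ell+o(\ell)$.

*Step 2: the race.* Start from a pure state with $Q_3=N$. Let $\mathcal E$ be the event that a customer reaches class 4 before any outside arrival, and that class 4 then stays nonempty until class 3 is exhausted. On $\mathcal E$, all $N$ customers are released without interruption.

Say that class 7 *wins* if $\mathcal E$ occurs and:

i) the first customer sent to class 6 or 8 goes to class 6;

ii) it is served there before anyone is sent to class 8;

iii) class 7 then stays nonempty until classes 3 and 6 are exhausted.

Define a win for class 9 symmetrically.

The requirements that a queue stay nonempty concern a fixed service rate and an input rate proportional to $M$. These requirements, and $\mathcal E$ itself, fail with probability tending to zero as $M\to\infty$, uniformly in large $N$. For class 7, the probabilities in i) and ii) are $1-\varepsilon/(1/3-\varepsilon)$ and at least $1-\varepsilon$. For class 9, they are at least $3\varepsilon$ and $3/4$. So for large $M$ and $N$, class 7 wins with probability at least $1-5\varepsilon$, and class 9 wins with probability at least $2\varepsilon$.

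*Step 3: the next batch.* Measure time and customers in units of $N$, and let $N\to\infty$. Every limiting path obeys flow balance and the priority rules; see DAI (1995).

Each of classes 7, 9 and 10 receives work $b$. Class 10 and the winner are busy on $[0,b]$, and the loser on $[b,2b]$. While busy, each of classes 9 and 10 sends work to class 5 at rate $2/3$. Class 4 receives work $\eta/20$ during $[0,1/M]$. Classes 4 and 5 therefore occupy station I until time

$$u=3\eta/20\ \text{ if class 7 wins},\qquad u=\eta/20+4b/3\ \text{ if class 9 wins}.$$

At time $u$, class 1 contains $u$ and classes 2 and 3 are empty. Subsequent releases cannot outpace class 2, so they add less than $1/12$ to the load of station I. Class 1 then has at least a quarter of that station's capacity available. Class 2 therefore fills at once and remains positive until $u/\eta$, and there are no releases in this period.

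Since $u/\eta\ge3/20>3b$, the annex is empty at time $3b$. While class 2 is busy, $L$ is constant, because $\mu_2+(1-\mu_2)/\eta=0$. In the original units, the state at time $3bN$ is thus quiet with probability tending to one, and

$$L(3bN)=uN/\eta+o(N). \tag{A.1}$$

*Step 4: moments.* From a quiet state with $L=\ell$, let $S_2$ be the first time after $S_1+3b\ell$ at which the annex is empty. We claim that

$$P(S_2>t)\le Ce^{-ct}\qquad(t\ge2\ell). \tag{A.2}$$

If $S_1>0.6t$, the customers initially in the tandem or arriving by $0.6t$ need more than $0.6t$ units of service there. For large $M$, their mean requirement is at most $(0.6-0.09\eta)t$. If instead $S_1\le0.6t$ and $S_2>t$, the annex performs at least $0.38t$ units of work by time $t$. The mean annex requirement of all customers available by then is at most $(\ell+t)/20\le0.075t$. Chernoff's bound gives (A.2).

Now $L(S_2)$ is at most $1/\eta$ times the population. By (A.2), it is at most $4\ell/\eta$, apart from an exponentially small tail. By Steps 1 to 3, it is at most $\ell/5$ with probability at least $1-6\varepsilon-o(1)$. For $\kappa=\kappa_0-\zeta$, it follows that

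$$EL(S_2)^\kappa\le\big(5^{-\kappa}+6\cdot4^\kappa\eta^\zeta+o(1)\big)\ell^\kappa\le\tfrac12\ell^\kappa$$

when $\eta$ is small and $\ell\ge\ell_0$. Also $ES_2^\kappa\le C\ell^\kappa$. Iterate, and apply Minkowski's inequality. The time to reach the finite set of quiet states with $L<\ell_0$ then has $L^\kappa$ norm $O(\ell)$.

From this finite set, run the chain for a fixed long time and then until the annex is empty. The duration and the final value of $L$ have bounded moments, and the final state is empty with probability bounded away from zero. Summing over the geometric number of attempts proves b).

*Step 5: the exponent.* Consider the source alone. By regeneration, $\sum n^\kappa q_n$ is the expected sum, over one cycle, of the $\kappa$'th powers of the episode sizes, divided by $E\tau$. These sizes add up to at most the number of arrivals in the cycle. Step 4 therefore gives $\kappa^*\ge\kappa_0-\zeta$.

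Conversely, a large quiet state can be reached within a cycle. By Steps 1 to 3, from any such state $L$ is multiplied by at least $b/\eta$, with probability at least $\varepsilon$, before the source empties. By Steps 1 and 2, a large quiet state also produces an episode of size at least $L/4$ with probability at least $1/2$. Hence, for every $j$,

$$\sum_n n^\kappa q_n\ge c\big(\varepsilon(b/\eta)^\kappa\big)^j.$$

For $\kappa=\kappa_0+\zeta$ and small $\eta$, the right side is unbounded in $j$. This proves a).

**Proof of Theorem 4.4.**

*Step 1: the fluctuations.* For each class other than the timer of $D$, generate the transitions to each destination by an independent Poisson process. This process runs on the clock that measures the service given to the class. Let $\Gamma_k$ be the partial sums of the service times of the new customers in the timer of $D$. Let $\Delta$ be the sum of the following quantities:

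i) $1+n^{1/4}$;

ii) the largest deviation of any of the Poisson processes from its mean on $[0,Hn]$;

iii) the largest deviation from its mean of the number of the first $k$ arrivals sent to a given destination;

iv) the initial work in the timer of $D$;

v) the last time at which that timer is empty before its last new customer arrives;

vi) $n^{-1}\big|\sum_k\Gamma_k-n^2Z/(2\sigma^2)\big|$.

In every $L^q$, ii) and iii) are $O(\sqrt n)$ by Doob's inequality. Quantities iv) and v) are $O(n^{1/4})$, with constants depending on $\sigma$. For v), note that each arrival brings mean work $\theta>1$, while the $k$'th comes by $k/2+n^{1/4}$. Conditioning on the number of new customers in the timer shows that vi) is $O(\sqrt n/\sigma)$. Thus $\|\Delta\|_q\le C_q\sqrt n$ for large $n$, with $C_q$ free of $\sigma$.

For any $c>0$, the event $\{\Delta>cn\}\cup\{Z\notin[1,2]\}$ therefore has probability smaller than every power of $1/n$. Also $\|U\|_4$ is bounded, since $Y$ is at most the number of customers times their total service requirement. It suffices to prove, off this event, that

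$$|U|\le C(\Delta/n)^\gamma. \tag{A.3}$$

From now on, implied constants depend only on $\gamma$. The *work* in a timer of $A_i$ or $B_i$ means its content divided by $f$. Call a stream of customers a *burst of size $m$ at time $t$* if $O(\Delta)$ of them come before $t$, at least $\min(m,2v)-O(\Delta)$ come by $t+v$ for every $v\ge0$, and $m+O(\Delta)$ come in all. The new arrivals form a burst of size $n$ at time $t_0=0$.

A server with cumulative work input $X$ has busy time $\inf_{v\le t}\{X(v)+t-v\}$ by time $t$, where $v=0-$ is allowed. This expression is 1-Lipschitz in $X$. It is unchanged if a lump of work is replaced by a ramp of slope at least 1 starting at the same time. Consequently, if a burst brings at least $1/2$ unit of work per customer, we may treat that work as arriving at once. The resulting error in cumulative busy time is $O(\Delta)$. This applies to the timers of $A_i$ and $B_i$ and to all feeders.

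*Step 2: the start.* The timers of $D$, $B_0$ and $A_1$ are nonempty from a time $O(\Delta)$ until after $0.6n$. Only $O(\Delta)$ customers leave any hold before this period, and the holds of these three stations are blocked during it. The other ring stations therefore contain $O(\Delta)$ customers and receive no new ones. Each of these customers needs a bounded number of services to exit or to reach $B_0$ or $A_1$. So the other stations are empty at time $0.6n$, and the holds of $B_0$ and $A_1$ contain $O(\Delta)$ customers.

The timer of $D$ empties for good at $u_0=nZ+O(\Delta)$. Its hold then emits a burst of size $p_1n$.

*Step 3: one stage.* Suppose that a burst of size $m_j$ at time $t_j$ has loaded the timers of $B_j$ and $A_{j+1}$. Suppose that $A_j$ (or $D$, if $j=0$) emits a burst of size $p_1m_j$ at $u_j=t_j+(1+z_j)m_j$. Assume that $-0.1\le z_j\le1.1$ and that $\Delta/m_j$ is small.

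For $v\le3m_j$, the second burst and the feeder of $B_j$ deliver to the timer of $B_j$, by time $u_j+v$, work at least

$$\min(m_j/2,v)+v/2-O(\Delta).$$

This exceeds $v$ for $K\Delta\le v\le0.8m_j$, where $K$ is a constant. So the timer is nonempty at all these times. Let $t_{j+1}$ be its first emptying time after $u_j+K\Delta$. By then the second burst has arrived completely. Work conservation gives

$$t_{j+1}-u_j=(1/2-z_j)^+m_j+m_j/2+(t_{j+1}-u_j)/2+O(\Delta).$$

The solution is at most $2.2m_j+O(\Delta)$, so the feeder is indeed still running. Thus (4.1) holds up to $O(\Delta)$.

Only $O(\Delta)$ customers leave the hold of $B_j$ before $t_{j+1}$. Afterwards, the timer receives work only from its feeder, so the hold has half the capacity, up to $O(\Delta)$. It therefore emits a burst of size $m_{j+1}$ at $t_{j+1}$.

The timer of $A_{j+1}$ is nonempty from $t_j+O(\Delta)$ until at least $t_j+3.4m_j$. Let $u_{j+1}$ be the end of this busy period. The hold of $A_{j+1}$ is blocked throughout it, in particular from before $u_j$. Work conservation gives

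$$u_{j+1}-t_j=7m_j/2+\rho(u_{j+1}-t_{j+1})+O(\Delta),$$

and the feeder is again still running. Hence

$$z_{j+1}=T(z_j)+O(\Delta/m_j). \tag{A.4}$$

By $u_{j+1}$, the burst from $B_j$ has arrived completely. Afterwards, the hold of $A_{j+1}$ has a fraction $1-\rho\ge1/2$ of the capacity, up to $O(\Delta)$. It emits a burst of size $p_1m_{j+1}$ at $u_{j+1}$.

Two points remain to be checked. First, the constants do not grow with $j$. The total numbers $n_j$ passing through successive stages satisfy $n_{j+1}=pn_j+O(\Delta)$ by the routing counts alone, so $n_j=m_j+O(\Delta)$ uniformly. Nobody in this stage leaves $A_{j+1}$'s hold before $u_{j+1}$, and its subsequent output is bounded below using only the maximal rate of its feeder. So the constants for this burst do not involve those of earlier bursts. The constant $K$, and the constants for the burst from $B_{j+1}$, involve only those for the burst from $A_{j+1}$.

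Second, each station is reused every third stage, and the uses must not overlap. Station $A_j$ and its feeder finish by $t_j+3m_j+O(\Delta)$. Their next customers come through the hold of $B_{j+1}$, which receives nobody before $u_{j+1}\ge t_j+3.3m_j$. Station $B_j$ and its feeder finish by $u_j+3m_j+O(\Delta)\le t_j+5.2m_j$. Their next customers come through the hold of $B_{j+2}$, which receives nobody before $u_{j+2}\ge t_j+5.7m_j$. So there is no overlap, and the induction proceeds.

*Step 4: the exit times.* Let $j_*$ be the largest integer with $2^{j_*+3}\Delta\le c_1n$, where $c_1$ is a small constant. Since $1/p<2$, (A.4) gives

$$|z_j-T^j(Z-1)|\le C2^j\Delta/n. \tag{A.5}$$

Step 3 therefore applies through stage $j_*+3$.

At time $t_{j_*}$, the population is $O(m_{j_*})$. Let $P$ be the routing matrix of the ring. By flow balance, the vector $x$ of subsequent service completions satisfies $(I-P^{\mathsf T})x\le Q(t_{j_*})+O(\Delta)$. The matrix $(I-P^{\mathsf T})^{-1}$ is nonnegative, and some server works while the ring is nonempty. So the ring empties within a further time $O(m_{j_*})$. This is before $Hn$ if $H$ is large enough. Hence $Y+\Sigma$ is the sum of all exit times of customers served in the ring.

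The timer of $D$ contributes $n^2Z/(2\sigma^2)+O(n\Delta)$, by iv) to vi). For $j<j_*$, the cumulative exits from the timers of $B_j$ and $A_{j+1}$ in stage $j$ agree, up to $O(\Delta)$, with the profiles of Section 4.2. Their number is $(7+3\rho p)fm_j=c_0(1-p)m_j$, up to $O(\Delta)$. Their exit times sum to

$$c_0(1-p)m_jt_j+fm_j^2\varphi_1(z_j)+O(n\Delta).$$

The remaining exit times sum to $c_0m_{j_*}t_{j_*}+O(m_{j_*}^2+j_*n\Delta)$. Summation by parts and (4.1) now give

$$Y+\Sigma-\frac{n^2Z}{2\sigma^2}=\sum_{j<j_*}m_j^2\varphi(z_j)+O\big(m_{j_*}^2+(j_*+1)n\Delta\big).$$

By (A.5) and $2p^2>1$, the sum differs from $n^2G(Z)$ by $O(n^22^{-\gamma j_*})$. Since $2^{-j_*}$ is of order $\Delta/n$, (A.3) follows.

**Proof of Lemma 5.1.** Let $\ell_z$ be the likelihood ratio of one observation at the complex parameter $\theta+z$ with respect to $\theta$. Let $q'$ be conjugate to $q$. Because the score has mean zero, $E_\theta|\ell_z|^{q'}\le1+C|z|^2$ for small $|z|$. In the exponential case, $C$ does not depend on the scale $\sigma^2$.

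The product of $m$ such ratios thus has bounded $L^{q'}$ norm for $|z|\le c(1+m)^{-1/2}$. By Hölder's inequality, $E_{\theta+z}U$ extends analytically to this disk and is bounded there by $C\|U\|_q$. Cauchy's estimates complete the proof.

**Proof of Proposition 2.2.** Uniformize the chain, and let $\nu$ be the number of steps in a cycle. Then $E\nu^\kappa$ is locally bounded, and

$$\alpha=\sum_tE[|Q_t|;\nu>t]\Big/\sum_tP(\nu>t).$$

The $t$'th term of either series depends on $t$ i.i.d. steps, and $|Q_t|\le t$. By Lemma 5.1, its $k$'th derivative is $O(t^{1+k/2-\kappa/q})$ for any $q>1$. By interpolation, its local $C^s$ norm is $O(t^{1+s/2-\kappa/q})$. This is summable when $s<2(\kappa-2)$ and $q$ is close to 1.

**Proof of Theorem 5.2.** The mean population of the source is free of $\theta$. The mean population of the ring is the rate of episodes times $E^0Y$. Here $E^0$ is the Palm expectation for an episode beginning at time 0, and $Y$ is the integral of the ring population over that episode.

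Attach to each release its destination and its service requirements in class 4 and in the ring. Under the Palm law of releases, these marks are i.i.d. The Palm law of episodes is obtained from that law by conditioning on an event of positive probability.

Let $Y^{(m)}$ be the value of $Y$ when the ring admits only the customers of this episode and those among the $m$ preceding releases. Consider a single server that receives each customer's entire ring requirement. Its workload dominates the total work in the ring under every such truncation.

Thus $Y^{(m')}=Y^{(m)}$ for all $m'\ge m$, including $m'=\infty$, unless this server's busy period at time $0-$ began more than $m$ releases earlier. In that case, for some $l>m$, the ring work of the last $l$ releases is at least the time elapsed since the first of them. It is then at least their class 4 work, since class 4 is empty at time $0-$. The respective means per release are at most $\eta/60$ and exactly $\eta/20$. So this event has probability at most $Ce^{-cm}$.

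For an episode of size $n$, put $m(n)=\lceil n^{1/4}\rceil$ and write

$$Y=Y^{(m(n))}+\sum_m\big(Y^{(m+1)}-Y^{(m)}\big)1\{n\le m^4\}.$$

The $m$'th summand involves at most $m^4+m+1$ ring customers. Its $L^2$ norm is bounded by a polynomial in $m$ times $e^{-cm/4}$. By Lemma 5.1, the expectation of the sum is infinitely differentiable.

Next, the probability that an episode has size $n$ and is irregular is at most $Ce^{-cn^{1/4}}$. For the arrival times, this is Chernoff's bound for a Poisson process of rate 4. For the duration, note that the episode lasts at least as long as its class 4 work. Up to the $n$'th ring customer, this work has mean $3\eta n/20$ in the original time units, which is at least $2Hn$ in ring units. Chernoff's bound applies again. This proves the assertion about $\sum n^rw_n$. By Lemma 5.1, the irregular episodes and those with $n<n_0$ contribute an infinitely differentiable function.

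For a regular episode, condition on the path of the source and apply Theorem 4.4 to $Y^{(m(n))}$. The expectation of $\Sigma$ is free of $\theta$, and $EZ=\theta$. Since $\sum w_n<\infty$, these terms contribute an affine function. We obtain (5.3), with $e_n(\theta)=E_\theta U$.

The variable $U$ does not involve $\theta$ explicitly. It depends on a binomial number of service times in the timer of $D$, with mean at most $2N$ and law free of $\theta$. Apply Lemma 5.1 conditionally on this number, and then the Cauchy–Schwarz inequality. This gives

$$|e_n^{(k)}|\le C_kN^{k/2}\|U\|_2\le C_k\sigma^{-\gamma}N^{(k-\gamma)/2}.$$

Finally, $\|G(Z)-G(\theta)\|_2\le CN^{-\gamma/2}$, because $G$ is Hölder of order $\gamma$. This bounds $g_n-G$. For $k\ge1$, subtract the constant $G(\theta)$, frozen at the point of differentiation, and apply Lemma 5.1 in the same way. This proves (5.4).

**Proof of Theorem 5.5.** Put $\delta=2^{-J}$, $\lambda_J=2\pi/\delta$, $n_J=\sigma^24^J$ and $\xi_n=n/n_J$. We write $O(\delta^\infty)$ for terms smaller than every power of $\delta$.

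*Step 1: the spectrum of $G$.* The function $\Phi(z)=\varphi(\operatorname{dist}(z,2\mathbb Z))$ is even and has period 2. It equals a constant minus $c_0p\operatorname{dist}(z,\mathbb Z)$, plus $f$ times a continuous piecewise quadratic function. Write $\Phi(z)=\sum\Phi_me^{i\pi mz}$. The coefficients are real, and for $m\ne0$,

$$\Phi_m=\frac{4c_0p}{\pi^2m^2}\,1\{m\equiv2\bmod4\}+O(f/m^2),$$

with an absolute implied constant.

Hence $G(x)=\sum_\lambda G_\lambda e^{i\lambda x}$ converges absolutely. Frequency $\lambda_J$ arises from the pairs $(j,m)=(J+1-l,2^l)$ with $0\le l\le J+1$. For small $\gamma$, and thus small $f$, this gives

$$G_{\lambda_J}=\delta^\gamma\big(c_0p/\pi^2+O(f)\big)\ge\delta^\gamma/20. \tag{A.6}$$

For $j=J+1-l$, at most $8\omega2^l$ values of $m$ satisfy $0<|m-2^l|\le4\omega2^l$. Each has $|\Phi_m|\le C4^{-l}$. Summing over $l$, with $\gamma\le1/2$, gives

$$\sum_{0<|\lambda-\lambda_J|\le4\omega\lambda_J}|G_\lambda|\le C_*\omega\delta^\gamma, \tag{A.7}$$

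where $C_*$ is absolute.

*Step 2: one batch size.* Fix $\xi_0\in(0,1)$, and suppose that $\xi_n\ge\xi_0$. Removing the truncation in $\Lambda_\delta$, we get

$$\Lambda_\delta g_n(\theta_0)=e^{-i\lambda_J\theta_0}E\sum_\lambda G_\lambda e^{i\lambda\theta_0\Xi_n}\hat\psi_0(\lambda\delta\Xi_n-2\pi)+O(\delta^\infty).$$

The event $|\Xi_n-1|>\omega$ has probability $O(\delta^2)$. Off this event, only frequencies with $|\lambda-\lambda_J|\le4\omega\lambda_J$ contribute, and their coefficients have total modulus $O(\delta^\gamma)$. We may therefore replace $\Xi_n$ by 1 inside $\hat\psi_0$, with error $o(\delta^\gamma)$.

For these frequencies, the central limit theorem gives

$$Ee^{i\lambda\theta_0(\Xi_n-1)}=\exp\Big(-\frac{\lambda^2\theta_0^2(2\sigma^2-1)}{2n}\Big)+o(1),$$

uniformly in $\theta_0$ and in $\xi_n\ge\xi_0$. The exponential is at least $e^{-160/\xi_n}$ when $\lambda=\lambda_J$. It is at most $e^{-1/\xi_n}$ when $\lambda\ge\lambda_J/2$. By (A.6) and (A.7),

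$$\delta^{-\gamma}\operatorname{Re}\Lambda_\delta g_n\ge\tfrac1{20}e^{-160/\xi_n}-C_*\omega e^{-1/\xi_n}-o(1). \tag{A.8}$$

Fix an integer $k\ge\beta+7$. Taylor's theorem, the vanishing moments of $\psi$ and (5.4) give

$$\begin{aligned}
|\Lambda_\delta g_n|&\le C\delta^\gamma\xi_n^{(k-\gamma)/2}+O(\delta^\infty)&&(\xi_n\le1),\\
|\Lambda_\delta e_n|&\le C\sigma^{-\gamma}\delta^\gamma\min\big(1,\xi_n^{(k-\gamma)/2}\big)+O(\delta^\infty).
\end{aligned}\tag{A.9}$$

Here $C$ depends on $\gamma$, $\omega$ and $k$, but not on $\sigma$.

*Step 3: summing over sizes.* Let $W(t)=\sum_{n\ge t}w_n$, and take $r\in(\kappa^*-2,\kappa^*-1)$. By Theorem 5.2, the sequence $n_J^rW(n_J)$ is unbounded. Restrict $J$ to the indices at which it sets a new record, and write $W=W(n_J)$. Then eventually $W\ge n_J^{-r}$, and

$$W(n_{J-l})\le4^{rl}W\qquad(0\le l\le J).$$

We may assume $n_0\ge\sigma^2$. For every bounded, nonnegative, nondecreasing function $F$,

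$$\sum_{n\ge n_0}w_nF(\xi_n)\le W\Big(\sup F+\sum_{l\ge1}4^{rl}F(4^{1-l})\Big). \tag{A.10}$$

Note that $r\le\beta/2+1$ and $(k-\gamma)/2\ge r+2$.

Now sum (5.3). Use (A.8) when $\xi_n\ge\xi_0$, the first line of (A.9) when $\xi_n<\xi_0$, and the second line for all $n$. The positive terms in (A.8) with $\xi_n\ge1$ contribute at least $e^{-160}W/20$. Bound all the negative terms by (A.10). Since $\Lambda_\delta\alpha_0=O(\delta^\infty)$, we obtain

$$\operatorname{Re}\Lambda_\delta\alpha\ge\delta^\gamma W\Big(\frac{e^{-160}}{20}-C_\beta\,\omega-C'\xi_0-C'\sigma^{-\gamma}-o(1)\Big).$$

The constant $C_\beta$ depends only on $\beta$, and $C'$ only on $\beta$, $\gamma$ and $\omega$. Choose $\omega$ small, then $\xi_0$ small, then $\sigma$ large. These choices do not depend on $r$, $d$ or the compact set.

It follows that $|\Lambda_\delta\alpha|\ge c\delta^{\gamma+2r}$ along the record indices. Given $s>\beta$, take $r$ with $\gamma+2r<s$.

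**Proof of Theorem 2.1.** Choose $\gamma_0\le\beta/2$ so small that $3\gamma_0/2$ is admissible in Theorem 5.5 and $2+\beta/2-3\gamma_0/4\ge\kappa$. Put

$$\kappa_0=2+(\beta-\gamma_0)/2,\qquad \zeta=\gamma_0/4.$$

Choose $\eta$ and $\varepsilon$ by Theorem 3.1.

For $\gamma\in[\gamma_0/2,3\gamma_0/2]$, the constant $H$ and the mean ring requirement of a customer, in ring units, are bounded independently of $\sigma$ and $\theta$. We can therefore take $M\ge M_0(\eta)$ so large that $M\ge160H/\eta$ and that this mean is at most $\eta/20$ in the original units, for all such $\gamma$.

The source, and hence $\kappa^*$, is now fixed. Set $\gamma=\beta-2(\kappa^*-2)$, which lies in the above range by Theorem 3.1 a). Finally, choose $\sigma$ by Theorem 5.5.

Theorem 3.1 b) gives the moment bound in a). The mean $\alpha$ is finite because the population during a cycle is at most the number of arrivals in it, and $\kappa>2$.

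For b), it suffices to consider non-integer $s\in(\gamma,\beta)$. By (5.4), the local $C^s$ norm of $g_n+e_n$ is $O(n^{(s-\gamma)/2})$. For $s>1$, this follows by interpolating between derivatives. For $s<1$, use the first derivative for increments shorter than $N^{-1/2}$. For longer increments, use $|g_n+e_n-G|\le CN^{-\gamma/2}$ and the Hölder property of $G$. Since $(s-\gamma)/2<\kappa^*-2$, the series (5.3) converges in $C^s$.

For c), such an expansion at $\theta_0$ would give $\Lambda_\delta\alpha(\theta_0)=O(\delta^s)$, because all moments of $\psi$ vanish. This contradicts Theorem 5.5, applied with an exponent between $\beta$ and $s$.

**Proof of Theorem 6.1.** Fix a small $a>0$ and take $d=|I|/3$. Let $\delta$ run through the sequence of Theorem 5.5 for $s=\beta+a$, and put $n=\lceil\delta^{-2\beta}\rceil$.

The stationary probability of the empty state is bounded away from 0 and 1, so the variance of $X_i(\theta)$ is bounded below. If $h_n\le\delta^{1-3a}$, the estimator therefore has variance at least $c\delta^{2\beta-2+6a}$.

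Suppose instead that $h_n>\delta^{1-3a}$. Define $\tilde\Lambda_\delta$ like $\Lambda_\delta$, with $\psi$ replaced by $\tilde\psi(v)=\int_{-\infty}^v\psi$. This is again a Schwartz function whose moments vanish. Integration by parts gives

$$|\tilde\Lambda_\delta\alpha'|\ge\delta^{\beta-1+a}-O(\delta^\infty)$$

on the middle third of $I$. On the other hand, $\alpha\in C^{\beta-a}$. Applying $\tilde\Lambda_\delta$ to the mean of the estimator thus gives $O(\delta^{\beta-a}/h_n)=O(\delta^{\beta-1+2a})$.

So $\tilde\Lambda_\delta$ of the bias has modulus at least $\delta^{\beta-1+a}/2$ on the middle third of $I$. By Young's inequality, the integral of the squared bias over $I$ is at least $c\delta^{2\beta-2+2a}$.

In both cases, the integrated mean square error is at least $cn^{-(\beta-1)/\beta-3a/\beta}$. Take $3a<\beta\epsilon$.
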